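# The Expected AUC by Pascal's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes and Mohri determined the mean and the variance of the *area under an ROC curve* (AUC) over all classifications with a given number of errors. Their formula for the mean rests on two binomial identities obtained with computer algebra. We give a short, self-contained proof in which both identities follow from a single induction: delete the top-ranked example and apply Pascal's rule. Their variance formula follows by considering three examples at a time. We also show that the formula for the mean can fail when the number of errors exceeds the size of the smaller class, and we give the correct value for every number of errors.

## 1 Motivation

A classifier that assigns scores to examples can be judged by its errors at a given threshold, or by the quality of the ranking it produces. The AUC is the usual measure of the latter. To compare the two criteria, Cortes and Mohri [2] fixed the number of errors and computed the expected value and the variance of the AUC. They later developed this analysis into confidence intervals [3].

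Their main result is the closed form of the expected value. The derivation first averages the position of each misclassified example, using double sums and Vandermonde's identity. It then evaluates two binomial convolutions, one plain and one weighted [2, Eqs. (15) and (16)]. The difficulty lies in these evaluations, which are attributed to Zeilberger's algorithm and to further manipulations that are not printed.

The closest other work concerns the plain convolution, which is a case of a form of Jensen's identity [8]. Guo [6, Eq. (2.2)] and Duarte and Guedes de Oliveira [4] gave short proofs of that more general identity. They introduce negative upper indices, expand by Vandermonde's identity, exchange two sums, and evaluate an alternating sum by finite differences or inclusion-exclusion. The weighted convolution then needs a further argument. Both sums can also be extracted from the generating function of $\binom{2x+a}{x}$, once it has been expressed through the Catalan series [5, Section 5.4].

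The proof below needs none of these tools and manipulates no convolution. It works directly with the classifications, and obtains both evaluations together from Pascal's rule and the exchange of labels.¹ Section 3 proves the formula for the mean, and Section 4 the formula for the variance. Section 5 treats high error rates, where the formula for the mean must be corrected. The proofs rely on no cited result.

## 2 Definition of the Model and of the AUC

Let there be $m$ positive and $n$ negative examples, and put $L=m+n$. A *classification* is a list of $m$ signs $+$ and $n$ signs $-$, read from the highest rank to the lowest, together with a threshold. The threshold cuts the list into an *upper region* and a *lower region*, either of which may be empty.

The errors are the $x$ negative examples in the upper region and the $y$ positive examples in the lower region:

| | Upper region | Lower region |
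|---|---|---|
| Positive examples | $m-y$ | $y$ |
| Negative examples | $x$ | $n-x$ |

The classification has *type* $(m,n,k)$ if $x+y=k$. In that case, positives exceed negatives by $m-k$ in the upper region, and negatives exceed positives by $n-k$ in the lower region.

As in [2], all classifications of a given type are equally likely.² We write $\langle\cdot\rangle$ for the average over them, and $\langle\cdot\rangle_x$ for the average when $x$ is also fixed. For fixed $x$, the two regions are ordered uniformly and independently.

A *pair* consists of one positive and one negative example. It is *misranked* if the negative example comes first. Let $U$ be the number of misranked pairs. Whenever we speak of the AUC we assume $m,n\ge1$, and its value is

$$A=1-\frac{U}{mn}. \tag{1}$$

This is the standard Wilcoxon-Mann-Whitney form [7]. Indeed, the ROC curve rises by $1/m$ at each $+$ and moves right by $1/n$ at each $-$, so each correctly ranked pair contributes one cell of area $1/(mn)$ beneath it.

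## 3 The Expected Value of the AUC

We first reduce the problem to finding the average of $x-y$.

**Lemma 1** *For classifications of type $(m,n,k)$ with $x$ fixed,*

$$\langle A\rangle_x=1-\frac{mx+ny}{2mn}=1-\frac{kL+(m-n)(x-y)}{4mn}. \tag{2}$$

*Proof.* A pair separated by the threshold is misranked exactly when both of its members are errors. A pair within one region is misranked with probability $1/2$. Hence

$$\langle U\rangle_x=xy+\frac{x(m-y)+y(n-x)}{2}=\frac{mx+ny}{2}.$$

The second form follows from $2(mx+ny)=(m+n)(x+y)+(m-n)(x-y)$. $\square$

Let $Z(m,n,k)$ be the number of classifications of type $(m,n,k)$, and let $D(m,n,k)$ be the sum of $x-y$ over them, so that $\langle x-y\rangle=D/Z$. Define

$$S_L(k)=\sum_{j=0}^{k}\binom{L}{j},\qquad T_L(k)=\sum_{j=0}^{k}(k-j)\binom{L}{j},$$

with empty sums equal to zero. For $k\ge1$, Pascal's rule, applied term by term, gives

$$S_{L+1}(k)=S_L(k)+S_L(k-1),\qquad T_{L+1}(k)=T_L(k)+T_L(k-1), \tag{3}$$

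and the definitions give

$$S_L(k)-S_L(k-1)=\binom Lk,\qquad T_L(k)-T_L(k-1)=S_L(k-1). \tag{4}$$

**Lemma 2** *If $0\le k\le\min(m,n)$, then*

$$Z(m,n,k)=S_{L+1}(k),\qquad D(m,n,k)=(m-n)\,T_{L+1}(k). \tag{5}$$

*Proof.* We use induction on $L$. If $k=0$, which includes the case $L=0$, there is one classification, it has $x=y=0$, and Eq. (5) holds.

Let $k\ge1$. Reading a classification backwards and flipping every sign exchanges $m$ with $n$ and $x$ with $y$. This symmetry preserves $Z$ and negates $D$, so we may assume $m\ge n$.

When the upper region is nonempty, delete its first example. Deleting a $+$ is a bijection onto the classifications of type $(m-1,n,k)$ and leaves $x-y$ unchanged. Deleting a $-$ is a bijection onto those of type $(m,n-1,k-1)$ and lowers $x-y$ by one.

*Case $m>k$.* The upper region has more positives than negatives, so it is nonempty. The induction hypothesis applies to both smaller types. By Eqs. (3) and (4),

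$$\begin{aligned}
Z&=S_L(k)+S_L(k-1)=S_{L+1}(k),\\
D&=(m-n-1)\,T_L(k)+(m-n+1)\,T_L(k-1)+S_L(k-1)=(m-n)\,T_{L+1}(k).
\end{aligned}$$

*Case $m=k$.* Now $m=n=k$, so $D=0$ by the symmetry. There are $\binom Lk$ classifications with an empty upper region. By induction, there are $S_L(k-1)$ whose upper region begins with $-$. Equally many have an upper region beginning with $+$: that region has as many positives as negatives, so flipping its signs preserves the type. Thus

$$Z=\binom Lk+2S_L(k-1)=S_L(k)+S_L(k-1)=S_{L+1}(k).\qquad\square$$

**Proposition 1 ([2, Proposition 1])** *If $0\le k\le\min(m,n)$, the classifications with $k$ errors have mean AUC*

$$\langle A\rangle=1-\frac{k}{m+n}-\frac{(n-m)^2(m+n+1)}{4mn}\left(\frac{k}{m+n}-\frac{\sum_{j=0}^{k-1}\binom{m+n}{j}}{\sum_{j=0}^{k}\binom{m+n+1}{j}}\right). \tag{6}$$

*Proof.* Let $R=S_L(k-1)/S_{L+1}(k)$ be the last fraction in Eq. (6). Since $j\binom{L+1}{j}=(L+1)\binom{L}{j-1}$, Lemma 2 gives

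$$\langle x-y\rangle=(m-n)\frac{T_{L+1}(k)}{S_{L+1}(k)}=(m-n)\bigl(k-(L+1)R\bigr).$$

Average Eq. (2) over $x$, and write $kL=\frac kL\bigl(4mn+(m-n)^2\bigr)$. The result is

$$1-\langle A\rangle=\frac kL+\frac{(m-n)^2}{4mn}\left(\frac kL+k-(L+1)R\right).$$

The expression in parentheses equals $(L+1)(k/L-R)$, which proves Eq. (6). $\square$

Lemma 2 also recovers the two identities used in [2]. Their Eq. (15) is the value of $Z$, and their Eq. (16) is the value of $(kZ+D)/2$, the sum of $x$ over all classifications.

## 4 The Variance of the AUC

Following [2], we split the variance according to the value of $x$. The contribution of one region is the classical variance of Mann and Whitney [10]. Its usual proof by indicators replaces the computation of the joint moments of positions in [2].

**Lemma 3** *In a uniformly random ordering of $p$ positive and $q$ negative examples, the number of misranked pairs has variance $pq(p+q+1)/12$.*

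*Proof.* Generate the ordering by independent uniform scores. For each of the $pq$ pairs, the indicator that it is misranked has mean $1/2$ and variance $1/4$. Disjoint pairs have independent indicators.

Each pair shares an example with $p+q-2$ other pairs. Two such pairs are both misranked exactly when the shared example comes last of the three, if it is positive, or first of the three, if it is negative. Their covariance is therefore $1/3-1/4=1/12$. The total variance is

$$pq\left(\frac14+\frac{p+q-2}{12}\right)=\frac{pq(p+q+1)}{12}.\qquad\square$$

Put $y=k-x$. Ordering the two regions separately shows that the number of classifications with a given $x$ is

$$w_x=\binom{m-y+x}{x}\binom{n-x+y}{y}, \tag{7}$$

where $w_x=0$ if $x>n$ or $y>m$. The average of a function $Y$ of $x$ is thus $F(Y)=\sum_{x=0}^k w_xY\big/\sum_{x=0}^k w_x$.

**Proposition 2 ([2, Proposition 2])** *For $0\le k\le L$, the AUC of a classification with $k$ errors has variance*

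$$\begin{aligned}
\sigma^2(A)={}&F\left(\Bigl(1-\frac{x/n+y/m}{2}\Bigr)^2\right)-F\left(1-\frac{x/n+y/m}{2}\right)^2\\
&+F\left(\frac{mx^2+ny^2+m(m+1)x+n(n+1)y-2xy(m+n+1)}{12m^2n^2}\right).
\end{aligned} \tag{8}$$

*Proof.* The variance of $A$ is the variance of $\langle A\rangle_x$ plus the average of the variance for fixed $x$. By Lemma 1, the former is the first line of Eq. (8).

For fixed $x$, the number $U$ is the constant $xy$ plus independent contributions from the two regions. By Lemma 3, the variance of $A$ for fixed $x$ is therefore

$$\frac{x(m-y)(m-y+x+1)+y(n-x)(n-x+y+1)}{12m^2n^2}.$$

On expanding the numerator, the terms in $x^2y$ and $xy^2$ cancel. What remains is the fraction in the second line of Eq. (8). $\square$

## 5 The Expected Value at High Error Rates

Eq. (6) is stated in [2] with no restriction on $k$. The derivation there, however, treats every $x$ from $0$ to $k$ as possible, which requires $k\le\min(m,n)$.

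When $m=n$, Eq. (2) gives $\langle A\rangle=1-k/L$ directly, so Eq. (6) does hold for all $k$. In general, the restriction cannot be dropped. The only classification of type $(2,1,3)$ is $-\mid+\,+$, whose AUC is $0$, while Eq. (6) gives $-4/15$. The flip used in Lemma 2 yields the correct value in all cases.

**Proposition 3** *Let $0\le k\le L$ and $\kappa=\min(m,n,k,L-k)$, and write $t_+=\max(t,0)$. Then*

$$\langle A\rangle=1-\frac{kL+(m-n)\delta}{4mn}, \tag{9}$$

*where*

$$\delta=(k-m)_+-(k-n)_++\bigl(|m-k|-|n-k|\bigr)\frac{T_{L+1}(\kappa)}{S_{L+1}(\kappa)}.$$

*Proof.* Let $a=m-k$ and $b=n-k$ be the excesses of the two regions, as in Section 2. Together with $L$ they determine the type, since $k=(L-a-b)/2$.

Flip the signs of the upper region if $a<0$, and those of the lower region if $b<0$. This is a bijection onto the classifications of length $L$ with excesses $|a|$ and $|b|$. Their number of errors is

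$$\frac{L-|a|-|b|}{2}=\frac{L-\max(|L-2k|,\,|m-n|)}{2}=\kappa.$$

They therefore have type $(\kappa+|a|,\kappa+|b|,\kappa)$, to which Lemma 2 applies. The bijection lowers $x$ by $(k-m)_+$ and $y$ by $(k-n)_+$. Hence $\langle x-y\rangle=\delta$ for the original type, and Eq. (2) gives Eq. (9). $\square$

## 6 Conclusion

The expected AUC is determined by the average difference between the numbers of false positives and false negatives. Deleting the top-ranked example gives that average by one induction, using Pascal's rule and the exchange of labels. This proves the formula of Cortes and Mohri without computer algebra, generating functions or convolution identities, and one further flip of signs gives the expected value at every error rate.

## Footnotes

¹ Both devices are classical in the ballot problem. Counting by a Pascal recurrence with a boundary condition goes back to Bertrand [1], and flipping a balanced initial segment is the idea of the reflection method; see [9, Section 4] for the history. Conditioning on $x$ and the first formula of Lemma 1 come from [2]. The contribution here is the joint induction of Lemma 2 and the extension in Section 5.

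² A ranking with several thresholds giving $k$ errors is counted once for each of them. This agrees with [2], since the weights in Eq. (7) are those of [2, Eq. (14)]. Distinguishing the examples within each class multiplies all counts by $m!\,n!$ and changes no average.
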